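# Non-symmetric Worst Learning Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest generalization error among all hyperplanes that classify $n$ samples in $\mathbb R^d$ correctly. It is $O(d/n)$, with no logarithm, as soon as one input coordinate is conditionally symmetric and unimodal about the target, however the others are distributed. When one class is stretched by a factor $L$, the worst-case price for large $n$ is a factor of order $1$ in dimension one, $\ln\ln L$ in dimension two, and $\ln L$ in all higher dimensions.

## 1 Introduction

A separable data set admits many separating hyperplanes. The support vector machine (SVM) chooses the one of largest margin, and its mean error is $O(d/n)$ for every input distribution [3]. To measure what this choice is worth, Feng [6] compared it in one dimension with a *worst learning machine*, which is required only to classify the samples correctly. He found that the SVM gains a constant factor. He also found that its mean error is unchanged when one class is stretched by a factor $L$. In higher dimensions, does the worst machine keep the rate of the SVM on symmetric classes? And does it notice the stretching?

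Existing bounds do not settle this. The classical bound for consistent hyperplanes, of order $(d/n)\ln(n/d)$ [2], is attained by some distributions for every $d\ge2$ [11, 13]. A bound on the doubling dimension reduces the logarithm to its square root [4]. The logarithm can also be replaced by that of the disagreement coefficient [8], but this leaves a factor $\ln d$ even for the uniform distribution on a ball. Balcan and Long [1] removed it for hyperplanes through the mean of a log-concave distribution, an assumption on all $d$ coordinates.

We answer both questions in three steps. Firstly, we prove a distribution-free law for extremal values which holds in all directions at once (Theorem 1). Secondly, we show that for every distribution the classical logarithm can be replaced, hyperplane by hyperplane, by the logarithm of one explicit ratio (Theorems 2 and 3). This ratio is at most $4$ in symmetric unimodal cases. Thirdly, we determine the dependence on $L$ in Feng's model, up to absolute constants, for all $n\ge d$ (Theorem 4).

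## 2 Models

Choose affine coordinates $X=(Z,H)\in\mathbb R^{d-1}\times\mathbb R$ in which the correct label is $\operatorname{sign}H$. We assume $P(H=0)=0$. An affine function $g(X)=cH-\theta\cdot(1,Z)$ errs when $Hg(X)<0$, that is, when
$$\theta\cdot v>c,\qquad v=(1,Z)/H\in\mathbb R^d .$$
Let $\mu$ be the law of $v$, and let $v_1,\dots,v_n$ be independent samples from it. We call $g$ *consistent* if it errs on no sample. The generalization error of the worst learning machine is the random variable
$$\epsilon(n)=\sup\{\mu(\theta\cdot v>c):\ \theta\cdot v_i\le c\text{ for all }i\}.$$
For $d=1$, the machine in [6] takes a fixed end of the interval of consistent thresholds. Ours may take either end.

The main case is $c=1$, where the hyperplane is the graph of $\ell(Z)=\theta\cdot(1,Z)$. It errs when $H$ lies strictly between $0$ and $\ell(Z)$. A consistent $\theta$ always refers to this case. Put
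$$R(\theta)=\mu(\theta\cdot v>1),\qquad A_\theta=\{v:|\theta\cdot v|>1\},\qquad S(\theta)=\mu(A_\theta).$$
The ratio that matters is
$$\Lambda(\theta)=\frac{S(2\theta)}{R(\theta)}=\frac{R(2\theta)+R(-2\theta)}{R(\theta)}\ge1 .$$
It measures how the error grows when the hyperplane is moved twice as far from the target, on either side. Let $\Lambda$ be the least constant such that $S(2\theta)\le\Lambda R(\theta)$ for all $\theta$.

We write $|K|$ for volume. All constants implied by $O$ and $\asymp$ are absolute, and $0<\delta<1$.

## 3 Extremal Values in All Directions

In this section $\mu$ is any probability measure on $\mathbb R^d$. Fix a cube $K_0=[-M,M]^d$ and let
$$K_m=\{\psi\in K_0:\ |\psi\cdot v_i|\le1,\ i=1,\dots,m\}.$$
The idea is to bound the worst point of $K_m$ through a uniformly random point. Volume ratios are a familiar tool for such randomized learners [9], and the comparison of two sample sizes in Lemma 2 follows the pattern of Clarkson and Shor [5].

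**Lemma 1.** *For arbitrary $v_1,\dots,v_m$, let $K^i$ be $K_m$ without its $i$th constraint. Then*
$$\sum_{i=1}^m\frac{|K_m|}{|K^i|}\ge m-d .$$

*Proof.* For $s\in(0,\infty)^m$, let $G(s)$ be the volume of $\{\psi\in K_0:|\psi\cdot v_i|\le s_i\text{ for all }i\}$. By the Brunn–Minkowski inequality, $\ln G$ is concave. Also $G(r\mathbf 1)\le r^dG(\mathbf 1)$ for $r\ge1$. One-sided directional derivatives of a concave function are superadditive, so
$$\sum_i\partial_i^+\ln G(\mathbf 1)\le d .$$
It remains to show that $\partial_i^+\ln G(\mathbf 1)\ge q$, where $q=1-|K_m|/|K^i|$. We may assume $q>0$.

For $\psi$ uniform on $K^i$, let $Q(s)=P(|\psi\cdot v_i|>s)=2P(\psi\cdot v_i>s)$. This function is log-concave on $[0,\infty)$, with $Q(0)=1$ and $Q(1)=q$. Hence $Q(s)\le q^s$ for $s\ge1$. As a function of $s_i$ alone, $G$ equals $|K^i|(1-Q(s_i))$. Therefore
$$\partial_i^+\ln G(\mathbf 1)\ge\frac{q\ln(1/q)}{1-q}\ge q.\qquad\square$$

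**Lemma 2.** *Draw $v_1,\dots,v_m$ independently from $\mu$, and then $\psi$ uniformly from $K_m$. For $u>0$,*
$$P(S(\psi)\ge u)\le\exp(3d-mu/2).$$

*Proof.* We may assume $d/m\le u\le1$. The density of $\psi$ at $\xi\in K_0$ is
$$\pi_m(\xi)=(1-S(\xi))^m\,b_m(\xi).$$
Here $b_m(\xi)$ is the mean of $1/|K_m|$ when the samples are drawn from $\mu$ conditioned on the complement of $A_\xi$. The density is zero if $S(\xi)=1$.

Dividing Lemma 1 by $|K_m|$ and taking this mean gives $mb_{m-1}\ge(m-d)b_m$. Thus $b_m/\binom md$ is non-increasing for $m\ge d$. Take $j=\lceil d/u\rceil$, so that $d\le j\le m$ and $uj\le2d$. Where $S(\xi)\ge u$,
$$\pi_m(\xi)\le\frac{\binom md}{\binom jd}e^{-u(m-j)}\pi_j(\xi)\le\Big(\frac{emu}d\Big)^de^{2d-mu}\,\pi_j(\xi).$$
Integrate, and use $x\le e^{x/2}$ with $x=mu/d$. $\square$

**Lemma 3.** *Let $K=-K$ be a convex body, $\eta>0$, $(1+\eta)\theta\in K$, and let $B\subset A_\theta$ be measurable. For $\psi$ uniform on $K$,*
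$$P\big(\mu(B\cap A_\psi)\ge\mu(B)/2\big)\ge\tfrac12(1+1/\eta)^{-d}.$$

*Proof.* By convexity, $\theta+\frac\eta{1+\eta}K\subset K$. For every $\xi$, the triangle inequality gives $A_\theta\subset A_{\theta+\xi}\cup A_{\theta-\xi}$. So at least one of the points $\theta\pm\xi$ has the required property. Hence so does at least half of $\theta+\frac\eta{1+\eta}K$. $\square$

**Theorem 1.** *For every $\mu$ and $\eta>0$, with probability at least $1-\delta$, all $\theta\in\mathbb R^d$ satisfy*
$$\mu\Big(|\theta\cdot v|>(1+\eta)\max_{i\le n}|\theta\cdot v_i|\Big)\le\frac4n\Big[3d+d\ln\Big(1+\frac1\eta\Big)+\ln\frac2\delta\Big].$$

*Proof.* Call the right side $u$. If the assertion fails, rescaling gives a $\theta$ with $(1+\eta)\max_i|\theta\cdot v_i|\le1$ and $S(\theta)>u$. (If the maximum is zero, take a large multiple.)

Let $\mathcal E_M$ be the event that such a $\theta$ exists with $(1+\eta)\theta\in K_0$. Apply Lemma 3 with $K=K_n$ and $B=A_\theta$, and then Lemma 2:
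$$\tfrac12(1+1/\eta)^{-d}P(\mathcal E_M)\le P(S(\psi)\ge u/2)\le e^{3d-nu/4}.$$
Thus $P(\mathcal E_M)\le\delta$. Let $M\to\infty$. $\square$

Some slack $\eta$ is necessary, since for the uniform law on a circle the largest gap between the points $\pm v_i$ has order $(\ln n)/n$.

The closest earlier result is due to Hayakawa, Lyons and Oberhauser [10, Theorem 24], who improved on [7]. For symmetric $\mu$, they show that the convex hull of the samples contains a shrunken region of halfspace depth $\alpha$, with $\alpha$ of the same order as our bound. By polarity, this places the rescaled $\theta$ in the *closed convex hull* of $\{R<\alpha\}$. That does not bound its error. For example, if $v$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$ and $\alpha>1/(2d)$, this hull is all of $\mathbb R^d$. Theorem 1 bounds the tail probability itself.

## 4 Generalization Errors: Symmetric Cases

Consistency restricts $\theta\cdot v_i$ on one side only. To handle this we use a random set $A_\psi$ as a small window, and apply inside it the standard double-sampling argument of [2].

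**Lemma 4.** *Let $\mathcal C$ be a class of halfspaces of VC dimension at most $\kappa\ge1$. Let $\mu(A)\le a$ and $0<\varepsilon\le a$. The probability that some $C\in\mathcal C$ contains no sample and has $\mu(A\cap C)\ge\varepsilon$ is at most*
$$2(16a/\varepsilon)^\kappa e^{-n\varepsilon/5}.$$

*Proof.* The bound exceeds one if $n\varepsilon<8$, so assume $n\varepsilon\ge8$. If such a $C$ exists, Chebyshev's inequality shows that a second sample of size $n$ puts at least $n\varepsilon/2$ points in $A\cap C$ with probability at least $1/2$. Given the pooled sample, a fixed subset of at least that size falls wholly in the second half with probability at most $2^{-n\varepsilon/2}$.

If $N$ pooled points lie in $A$, Sauer's lemma leaves at most $\sum_{i\le\kappa}\binom Ni\le s^{-\kappa}(1+s)^N$ subsets, for any $s\in(0,1]$. Finally, $E(1+s)^N\le e^{2nas}$. Take $s=\varepsilon/(16a)$ and use $\frac12\ln2-\frac18>\frac15$. $\square$

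We may take $\kappa=d$ for the sets $\{\theta\cdot v>1\}$, and $\kappa=d+1$ for all open halfspaces.

**Theorem 2.** *For every $\mu$, with probability at least $1-\delta$, every consistent $\theta$ with $R(\theta)>0$ satisfies*
$$R(\theta)\le\frac{10}n\Big[(d+1)\big(11+\ln\Lambda(\theta)\big)+\ln\frac1\delta\Big].$$

*Proof.* We first show that, for $0<\varepsilon\le\tau$,
$$P\big(\exists\text{ consistent }\theta:\ R(\theta)\ge\varepsilon,\ S(2\theta)\le\tau\big)\le8(e^9\tau/\varepsilon)^de^{-n\varepsilon/10}.\tag{1}$$
For $\tau>1/2$ this follows from Lemma 4 with $A=\mathbb R^d$. Let $\tau\le1/2$. Draw $\psi$ as in Lemma 2, using $m=\lfloor d/\tau\rfloor\ge d/(2\tau)$ auxiliary samples independent of the training samples.

Fix $\theta$ with $R(\theta)\ge\varepsilon$, $S(2\theta)\le\tau$ and $2\theta\in K_0$. Then $P(2\theta\in K_m)\ge(1-\tau)^m\ge4^{-d}$. By Lemma 3 with $\eta=1$, the inequality
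$$\mu\big(A_\psi\cap\{\theta\cdot v>1\}\big)\ge\varepsilon/2\tag{2}$$
holds with probability at least $8^{-d}/2$. By Lemma 2,
$$P(S(\psi)\ge26\tau)\le e^{-7d/2}\le8^{-d}/4 .$$
So with probability at least $8^{-d}/4$ we have both (2) and $S(\psi)\le26\tau$.

Let $\mathcal E_M$ be the event in (1) restricted to $2\theta\in K_0$. Let $\mathcal B$ be the event that $S(\psi)\le26\tau$ and some consistent $\theta$ satisfies (2). Conditioning on the training samples gives the first inequality below. Conditioning on $\psi$ and using Lemma 4 gives the second:
$$\tfrac14\,8^{-d}P(\mathcal E_M)\le P(\mathcal B)\le2(832\tau/\varepsilon)^de^{-n\varepsilon/10}.$$
Since $8\cdot832<e^9$, letting $M\to\infty$ proves (1).

Now, for integers $j\ge0$ and $k\ge1$, consider the $\theta$ with $e^j\le\Lambda(\theta)<e^{j+1}$ and $k\le nR(\theta)<k+1$. By (1) with $\varepsilon=k/n$ and $\tau=e^{j+2}\varepsilon$, one of them is consistent with probability at most $8e^{d(j+11)-k/10}$. Sum over all $j$ and all
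$$k\ge k_j:=10\,[\,d(j+11)+j+5+\ln(1/\delta)\,].$$
The total is at most $8e^{-5}\delta/[(1-e^{-1/10})(1-e^{-1})]<\delta$. Outside these events, every consistent $\theta$ has $nR(\theta)<k_j+1$ with $j=\lfloor\ln\Lambda(\theta)\rfloor$. This implies the theorem. $\square$

**Theorem 3.** *If $\Lambda<\infty$, then with probability at least $1-2\delta$,*
$$\epsilon(n)\le\varepsilon_0:=\frac{10}n\Big[(d+1)(11+\ln\Lambda)+\ln\frac1\delta\Big].$$
*Consequently $E\epsilon(n)\le10(d+1)(12+\ln\Lambda)/n$.*

*Proof.* Assume $\varepsilon_0<1$, and put $\varepsilon_1=\max(\varepsilon_0,1/(2\Lambda))$. By Lemma 4 with $A=\mathbb R^d$, we have $\epsilon(n)\le\varepsilon_1$ except with probability at most $2(32\Lambda)^{d+1}e^{-n\varepsilon_0/5}\le\delta$. This suffices unless $\Lambda\varepsilon_0<1/2$.

In that case $\varepsilon_1\le1/2$. Assume also the event of Theorem 2, which covers $c>0$. If $(c,\theta)$ is consistent and $c\le0$, then $s\theta$ is consistent for every $s>0$. Letting $s\to\infty$ gives
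$$\mu(\theta\cdot v>0)\le\varepsilon_0,\qquad\mu(\theta\cdot v\ne0)\le\Lambda\varepsilon_0<1/2 .$$
The first inequality covers $c=0$. The second excludes $c<0$, since the error would then exceed $1/2$. The mean follows by integrating the tail. $\square$

**Corollary 1.** *Suppose that, given $Z$, the variable $H$ has an even density which is non-increasing on $(0,\infty)$. Then, for all $n$ and $d$,*
$$E\epsilon(n)\le134(d+1)/n .$$

*Proof.* We have $S(2\theta)=P(|H|<2|\ell(Z)|)\le2P(|H|<|\ell(Z)|)=4R(\theta)$, so $\Lambda\le4$. $\square$

In words, on such inputs every consistent machine has a guarantee of the same order as the SVM. The vector $Z$ may be discrete, heavy-tailed or the output of a nonlinear feature map, and the shape and width of $H$ may vary freely with it. Symmetry alone would not be enough, as the uniform law of $v$ on a circle shows.

For hyperplanes through the origin, the same proofs apply to $v=Z/H$. Under an isotropic log-concave law, $R(\theta)$ is well known to be of the order of the angle $\arctan\|\theta\|$. Hence $\Lambda=O(1)$, and we recover the bound of [1].

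## 5 Generalization Errors: Non-symmetric Cases

Suppose that, given $Z=z$, each class has probability at least $p$. Suppose also that in class $y$ the variable $|H|/s_y(z)$ has a concave distribution function $F_z$ on $[0,\infty)$, the same for both classes, where $1\le s_y(z)\le L$. Then
$$S(2\theta)\le EF_Z(2|\ell|)\le2L\,EF_Z(|\ell|/L)\le(2L/p)\,R(\theta).\tag{3}$$
By Theorem 3, unequal scales and unequal class sizes together cost at most a factor of order $\ln(L/p)$.

We now find the true cost in Feng's model. Let $H$ be independent of $Z$, and uniform on $(0,1)$ or on $(-L,0)$ with probability $1/2$ each. Let $W(n,d,L)$ be the supremum of $E\epsilon(n)$ over all laws of $Z$.

**Theorem 4.** *Let $n\ge d$, $L\ge1$ and $L_n=\min(L,n/d)$. Then*
$$W(n,d,L)\asymp\frac dn\times\begin{cases}1,&d=1,\\ \ln\ln(16L_n),&d=2,\\ \ln(2L_n),&d\ge3.\end{cases}$$

The planar case needs a covering lemma. For a function $f$, put $F(f)=E\min(f(Z)_+,1)$, and write $F(f;I)$ for this expectation restricted to $Z\in I$. Note that $F(rf;I)\le rF(f;I)$ for $r\ge1$. The error of $\ell$ is $\frac12F(\ell)+\frac12F(-\ell/L)$.

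**Lemma 5.** *Let $d=2$, $\lambda>0$ and $0<\varepsilon<1$. Let $\ell_1,\dots,\ell_J$ be strictly increasing affine functions with*
$$F(\ell_j)=\varepsilon,\qquad F(-\ell_j/\lambda)\le\varepsilon,\qquad F(\min(\ell_i,\ell_j))\le\varepsilon/5\quad(i\ne j).$$
*Then $J\le3+\ln\min(\max(\lambda,1),1/\varepsilon)$.*

*Proof.* Assume $J\ge4$ and write $\ell_j(z)=b_j(z-a_j)$. No positive part $(\ell_j)_+$ dominates another, so we can order the lines with both $a_j$ and $b_j$ strictly increasing. Then $\ell_j$ and $\ell_{j+1}$ cross at a point $z_j>a_{j+1}$, at height $h_j>0$, and
$$F(\ell_j;(z_j,\infty))+F(\ell_{j+1};(-\infty,z_j])\le\varepsilon/5.\tag{4}$$
Put $I_1=(-\infty,z_1]$ and $I_j=(z_{j-1},z_j]$ for $1<j<J$. By (4),
$$F(\ell_1;I_1)\ge4\varepsilon/5,\qquad F(\ell_j;I_j)\ge3\varepsilon/5.\tag{5}$$

*Heights.* Let $\bar h_j=\min(h_j,1)$. For $j\le J-2$, (4) gives $\bar h_jP(Z>z_j)\le\varepsilon/5$, while (5) gives $\bar h_{j+1}P(Z>z_j)\ge3\varepsilon/5$. So $\bar h_{j+1}\ge3\bar h_j$. Since $\bar h_1\ge4\varepsilon/5$, we obtain $J\le3+\ln(1/\varepsilon)$.

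*Slopes.* We have $\ell_{j+1}\le(b_{j+1}/b_j)\ell_j$. Apply $F(\,\cdot\,;(z_j,\infty))$ and use (4). This gives $b_{j+1}\ge4b_j$.

*Roots.* Let $u_j=z_j-a_{j+1}=h_j/b_{j+1}$. We claim that $a_{j+2}>z_j+u_j$. For $z\le z_j+2u_j$ we have $(\ell_{j+1})_+\le3\min(\ell_j,\ell_{j+1})_+$. Hence
$$F(\ell_{j+1};(z_j+2u_j,\infty))\ge2\varepsilon/5 .$$
If the claim failed, then on this half-line $z-a_{j+2}\ge(z-a_{j+1})/3$, and so $\ell_{j+2}\ge\ell_{j+1}$ there. This would give $F(\min(\ell_{j+1},\ell_{j+2}))\ge2\varepsilon/5$, contrary to the hypothesis.

For $j=1,2$ and $z\in I_j$, it follows that
$$-\ell_J(z)\ge b_Ju_j\ge4^{J-3}h_j\ge4^{J-3}\ell_j(z).$$
If $4^{J-3}\ge\lambda$, then (5) yields $F(-\ell_J/\lambda)\ge7\varepsilon/5$, a contradiction. Thus $4^{J-3}<\lambda$. $\square$

*Proof of Theorem 4.*

**Upper bound for $d\ge3$.** By (3), $\Lambda\le4L$, so Theorem 3 gives $O(d\ln(2L)/n)$. Lemma 4 with $A=\mathbb R^d$ gives $O(d\ln(2n/d)/n)$.

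**Upper bounds for $d\le2$.** In this model a function with $c<0$ has error at least $1/2$. By Lemma 4, such functions contribute $O(e^{-n/10})$ to the mean. The error for $c=0$ is a limit of errors of consistent $s\theta$. So it is enough to consider $c=1$.

For $d=1$, the error sets form two nested families. The worst error therefore exceeds $\varepsilon$ with probability at most $2e^{-n\varepsilon}$.

For $d=2$, let $2/n\le\varepsilon<1$, and suppose a consistent line has error at least $\varepsilon$. Scaling it down preserves consistency, so we may assume $\max(F(\ell),F(-\ell/L))=\varepsilon$.

Suppose first that $F(\ell)=\varepsilon$. Fix in advance a maximal family as in Lemma 5 with $\lambda=L$, a corresponding maximal family of decreasing lines, and the constant line $\varepsilon$. By maximality, one of these lines $\ell'$ has $F(\min(\ell,\ell'))>\varepsilon/5$. The set $\{0<H<\ell'(Z)\}$ has probability $\varepsilon/2$, and the error set of $\ell$ meets it in probability at least $\varepsilon/10$. If instead $F(-\ell/L)=\varepsilon$, argue in the same way with $-\ell/L$, $-H/L$ and $\lambda=1/L$.

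At most $14+4\ln L_n$ fixed sets are used in all. By Lemma 4, the probability of a consistent line with error at least $\varepsilon$ is at most
$$2\cdot80^2\,(14+4\ln L_n)\,e^{-n\varepsilon/50}.$$
Integrating the minimum of this bound and $1$ gives $O(\ln\ln(16L_n)/n)$.

**A lower bound for all $d$.** Let $Z$ be uniform on $d$ affinely independent points. At each point, let $\ell$ equal the height of the lowest positive sample there, or $1$ if there is none. This $\ell$ is consistent, and its mean error is
$$\frac12\int_0^1\Big(1-\frac s{2d}\Big)^nds\ge\frac{(1-e^{-1/2})\,d}{n+1}\ge\frac d{6n}.$$
This settles $d=1$. It also allows us to assume below that $L_n$ exceeds a large absolute constant.

**Lower bound for $d\ge3$.** We adapt the polygon construction of [11, 13], placing the polygons inside the target hyperplane. Let $k=\lfloor d/3\rfloor$ and $N=\lfloor L_n^{1/4}\rfloor\ge3$. Split $3k$ affinely independent points of $\mathbb R^{d-1}$ into triples, and draw a regular $N$-gon in the plane of each triple. Let $Z$ be uniform on the $kN$ vertices. An affine function can be prescribed independently on the $k$ planes.

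Put $q=(\ln N)/(2n)$ and $h=2kNq\le1$. Each cell $\{Z=z,\ 0<H<h\}$ has probability $q$. Let $Y$ count the cells of a given polygon which contain no sample. Then $EY=N(1-q)^n\ge Ne^{-2nq}=1$ and $EY^2\le EY+(EY)^2$. Hence $P(Y>0)\ge1/2$.

Given an empty cell, measure the angle $\varphi$ from its vertex, and take the affine function whose values at the vertices are
$$\ell=h\,\frac{\cos\varphi-\cos(2\pi/N)}{1-\cos(2\pi/N)}.$$
It equals $h$ at the chosen vertex and lies in $[-hN^2/4,0]$ at the others. The expected number of samples on this polygon with $-hN^2/4<H<0$ is at most $N^3\ln N/(8L)\le1/8$.

So, with probability at least $3/8$, this $\ell$ is consistent on the polygon and contributes error at least $q$. On polygons where this fails, take $\ell=0$. We obtain
$$E\epsilon(n)\ge\frac{3k\ln N}{16n}.$$

**Lower bound for $d=2$.** Let $Z$ be uniform on $(0,1)$. Let $N\ge3$ be the largest integer with $N^{3N}\le L_n$, and put
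$$q=\frac{\ln N}{2n},\qquad\ell_j(z)=4qN^j(1-N^jz),\qquad j=1,\dots,N.$$
Each triangle $\{0<H<\ell_j(Z)\}$ has height at most $1$ and probability $q$. Any two intersect in probability at most $2q/N$. They are therefore both empty with probability at most
$$(1-2q+2q/N)^n\le(1-q)^{2n}e^{8nq/N}\le5(1-q)^{2n}.$$
The number $Y$ of empty triangles has $EY\ge1$ and $EY^2\le EY+5(EY)^2$. Hence $P(Y>0)\ge1/6$.

All the lines stay above $-4qN^{2N}$. The expected number of negative samples above this level is at most $N^{2N}\ln N/L<1/12$. So some $\ell_j$ is consistent with probability at least $1/12$, and $E\epsilon(n)\ge(\ln N)/(24n)$. Finally, $\ln N\asymp\ln\ln(16L_n)$. $\square$

The mean error of the SVM remains $O(d/n)$ on all these distributions. Its advantage over the worst machine is thus unbounded in $L$ as soon as $d\ge2$. Since $\Lambda\le4L$, Theorem 4 also shows that the factor $\ln\Lambda$ in Theorem 3 cannot be improved in order.

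## 6 Discussion

Feng's finding that the worst machine has the rate of the SVM extends to every dimension, as a guarantee, for symmetric unimodal classes. For non-symmetric classes it is special to dimension one. From dimension three on, the parameter $L$ carries the worst machine all the way from the rate $d/n$ to the classical rate $(d/n)\ln(n/d)$. We close with three remarks.

- Feng asked how the SVM depends on perturbations. Our upper bounds hold for all consistent hyperplanes at once. They therefore remain valid for the SVM and the non-symmetric SVM when an adversary adds any number of correctly labelled points, as in the model of [12].
- We have determined orders of magnitude, and the numerical constants are generous. The best constant in Corollary 1 is open, and so is the order of the variance of $\epsilon(n)$.
- The labels here are noiseless. It would be interesting to know whether $\Lambda$ controls empirical risk minimization in the same way under label noise.
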